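\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\PAR}{\mathrm{PAR}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\balpha}{\boldsymbol{\alpha}}

\title{The Returns to Prediction in Algorithmic Decision Making:\\ Sharp Bounds from Subgroup Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A program that targets a scarce good can spend its next dollar on learning about its applicants or on serving more of them. Perdomo (2024) compared these options in Gaussian regression models, taking their costs as given. We ask what can be said for general populations and arbitrary per-person costs. Our planner knows the population distribution, buys features adaptively, and faces budgets that hold in expectation. We assume a bound on how much the predictable benefit of treatment varies within subgroups.

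If its standard deviation is at most $s$ in every subgroup and at most half of the population can be treated, then multiplying the measurement budget by $K\ge2$ raises welfare per treatment slot by at most $s(1+\ln(K/2))$. Suppose instead that predictable benefits are nonnegative, that their coefficient of variation is at most $c$ in every subgroup, and that resources are below an explicit threshold depending only on $c$. Then welfare grows at most like $K^{\xi}$, where $\xi=c/(c+\sqrt{1+c^2})<1/2$, and an optimal program spends at most a $2\xi$ share of its budget on measurement. These bounds are exact in the worst case, and they depend on neither the prices nor the number of features. They yield sharp lower bounds on the prediction-access ratio.
\end{abstract}

\section{Introduction}

Cash transfer programs survey households before deciding whom to pay. Employment agencies interview job seekers before offering training, and clinics run tests before assigning a scarce treatment. In each case, the money that pays for better predictions could have paid for more recipients.

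Perdomo \cite{Per24} introduced the \emph{prediction-access ratio} to study this tradeoff. It is the marginal value of treating more people divided by the marginal value of predicting better. In a Gaussian linear model where an $\alpha$ fraction of the population is treated and the predictor explains a $\gamma^2$ fraction of the variance, he found a ratio of order $\gamma/\alpha$. Under scarcity, the comparison favors access.

That paper lists three restrictions on its conclusion: the intervention is mostly beneficial, the costs are known, and the statistical model is correct. Later work analyzed further specific models \cite{FKP25,CDPW26} and computed the tradeoff from data \cite{FAKP26}. The empirical answers change with the costs and the objective, and \cite{FAKP26} stress how much they depend on context. This leaves a basic question open:
\begin{center}
\emph{How much can prediction be worth, relative to access, whatever it costs?}
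\end{center}
We answer this question in terms of one feature of the population, the variance of benefits within subgroups. Given a bound on this variance, we determine the largest possible return to any increase in the measurement budget, and the largest share of a budget that it can be optimal to spend on measurement.

\subsection{Overview of Framework \& Contributions}

Each unit has features $x\in\R^d$ and a welfare improvement $w$ from treatment, which may be negative. We call $g(x)=\E[w\mid x]$ the \emph{predictable benefit}. The planner buys features, choosing each question in light of the earlier answers, and then decides whether to treat. Prices are arbitrary, so they can express free administrative records, bundled surveys, and expensive follow-up tests.

Let $V(\alpha,B)$ be the best welfare achievable by treating at most an $\alpha$ fraction of the population and spending at most $B$ per capita on measurement. Then $V(\alpha,B)/\alpha$ is the \emph{welfare per slot}. A \emph{subgroup} is obtained by fixing the values of some features and restricting one more feature to a range.

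\begin{theorem}[Informal]
Assume that $g$ has standard deviation at most $s$ in every subgroup and that $\alpha\le1/2$. For any prices, multiplying the measurement budget by $K\ge2$ raises welfare per slot by at most
\[
s\,\bigl(1+\ln(K/2)\bigr).
\]
Multiplying capacity by $K\in[2,1/\alpha]$ lowers welfare per slot by at most the same amount. For each $K$, neither bound can be improved.
\end{theorem}

Thus the gain from measurement is at most logarithmic in its budget, while welfare is linear in access up to a logarithmic loss per slot. The variance of $g$ in the whole population only limits the gain per slot to order $1/\sqrt\alpha$. In the theorem, the level of scarcity does not appear in the bound.

\paragraph{The Prediction-Access Ratio.} We price prediction in dollars and set $\PAR=\partial_\alpha V/\partial_BV$. If a treatment costs $p$, the next dollar should go to access when $\PAR>p$. For interventions that are goods, a bound on relative variation gives a rule with no units in it.

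\begin{theorem}[Informal]
Assume that $g\ge0$, with positive mean and coefficient of variation at most $c$ in every subgroup. Let $\rho=(c+\sqrt{1+c^2})^2$. For any prices and any $\alpha\le1/(1+\rho)$,
\[
\PAR\ \ge\ \frac{1}{\rho-1}\cdot\frac{B}{\alpha}.
\]
If the total budget could treat at most a $1/(1+\rho)$ fraction of the population, then an optimal program spends at most a $1-1/\rho$ share of it on measurement. Both constants are the best possible.
\end{theorem}

For $c=0.1$, $0.25$ and $0.5$, this share is about $18\%$, $39\%$ and $62\%$. Three further results describe the reach of the theory.
\begin{itemize}
\item \emph{The variance condition is necessary.} If $g\ge0$ and, in every subgroup and at all prices, doubling the measurement budget is worth at most $\Delta$ per slot, then every subgroup has standard deviation at most $9\Delta$ (Proposition~\ref{prop:necessary}).
\item \emph{The Gaussian formulas are worst cases.} For strongly log-concave features and any Lipschitz index, the linear and probit value functions of \cite{Per24} bound the return to a $K$-fold budget, with $1/K$ in place of $\alpha$ (Theorem~\ref{thm:regression}).
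\item \emph{Several interventions add an entropy term.} If each intervention satisfies the standard deviation bound and total capacity is at most $1/K$, the bound in the first theorem increases by at most $s$ times the entropy of the capacity mix (Theorem~\ref{thm:multi}).
\end{itemize}

The main technical step is a comparison theorem. Among the top scorers of any adaptive questionnaire, scores are no more dispersed than benefits can be in a subgroup with the same mean. This reduces a problem over all decision trees and all prices to a one-dimensional extremal problem that is known in harmonic analysis.

\subsection{Implications \& Limitations}

The results give a test for when a predictor is good enough. Under the assumptions of the second theorem, consider a program that uses its measurement budget efficiently. Once it spends more than $\rho-1$ dollars on measurement per dollar of treatment, it should expand access. Applying this test requires no forecast of how accuracy would respond to more data.

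\paragraph{Per-Person Costs.} We cover costs incurred person by person, such as surveys and tests. We do not cover fixed costs, such as training a model. As in \cite{Per24}, the planner knows the population distribution and constraints hold in expectation, which describes a large population.

\paragraph{Rare Benefits.} The variance bounds must hold in every subgroup. They follow from many standard models (Section~\ref{sec:model}), but in high dimensions they are hard to verify from data alone. If nearly all of the benefit belongs to a rare, identifiable type, then $c$ is large, and it can be optimal to spend almost everything on finding that type.

\paragraph{One-Sided Bounds.} We bound the value of prediction from above. A positive lower bound cannot hold for all prices, since measurement could be free or unaffordable.

\section{Motivating Applications and Related Work}

\paragraph{Prediction versus Access.} Fischer-Abaigar, Kern and Perdomo \cite{FKP25} compute the prediction-access ratio for identifying the worst-off in a Gaussian model. Fischer-Abaigar, Aiken, Kern and Perdomo \cite{FAKP26} estimate welfare surfaces from data, including designs that survey a random part of the population. Cai et al.\ \cite{CGGG20} optimize one round of screening under a budget shared with allocation. The closest theoretical result is due to Cortes-Gomez et al.\ \cite{CDPW26}. For binary outcomes and one screening step that reveals the outcome, they prove that welfare is concave in the screening budget and find the optimal split as a function of the cost ratio. We allow any number of partially informative steps and obtain bounds that hold for all costs. Other work compares individual with group targeting \cite{SAH24}, or studies the training data needed for allocation \cite{CH26,Opo26}.

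\paragraph{Economics.} Costly inspection before selection goes back at least to Weitzman \cite{Wei79}. Moscarini and Smith \cite{MS02} show that the demand for cheap independent signals is asymptotically logarithmic in their price. Our comparison of extra capacity with better design is in the spirit of Bulow and Klemperer \cite{BK96}.

\paragraph{Harmonic Analysis.} Our two variance conditions are analogues of bounded mean oscillation and of a reverse H\"older inequality. The use of Riesz's rising sun lemma to control monotone rearrangements is due to Klemes \cite{Kle85} and was developed by Korenovskii \cite{Kor92}. There are versions for rectangles \cite{KLS05} and related results for martingales \cite{SZ16}. The function $1+\ln(K/2)$ and the extremal profile in our additive example come from the sharp John--Nirenberg inequality of Vasyunin and Volberg \cite{VV14}. The exponent $\xi$ corresponds to the sharp one-dimensional Gehring exponent \cite{DS90,Kor92,Vas08}. We claim no novelty for these one-dimensional inequalities, although we prove the forms that we need. Our contribution is to show that they govern adaptive measurement at arbitrary prices, and to derive the resulting laws for welfare and budgets.

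\subsection{Applications \& Examples of Measurement Budgets}

The poverty targeting study in \cite{FAKP26} weighs a \$13 household survey against a \$100 transfer. Its study of German job seekers weighs additional features against additional capacity. Both fit our allocation model with $w$ equal to the gain in utility from treatment. For example, $w$ is an indicator of poverty if the goal is to reach poor households. Changing the objective changes $g$, and so changes the constants $s$ and $c$.

\section{General Populations \& Arbitrary Prices}

\subsection{Model Definition and Technical Preliminaries}\label{sec:model}

Let $(x,w)$ have any distribution on $\R^d\times\R$ with $\E w^2<\infty$. Write $g(x)=\E[w\mid x]$ and $\mu=\E w$. The vector $x$ contains all features that could be bought, so variation in $w$ that no feature predicts plays no role below.

\begin{definition}[Questionnaires and Prices]
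A \emph{questionnaire} draws a seed $\omega$, uniform on $(0,1)$ and independent of $(x,w)$. In each round, as a measurable function of the seed and the answers so far, it stops or requests a new feature. The \emph{record} $R$ is the ordered list of requested pairs $(j,x_j)$, the \emph{transcript} is $H=(\omega,R)$, and the \emph{score} is $f=\E[w\mid H]$. A \emph{price list} is any measurable function $C$ from records to $[0,\infty]$ with $C(\emptyset)=0$.
\end{definition}

\begin{definition}[Planner's Design Problem]
A \emph{design} is a questionnaire together with a treatment probability $\pi=\pi(H)\in[0,1]$. Let
\[
V(\alpha,B)=\sup\bigl\{\E[w\pi]\ :\ \E\pi\le\alpha,\ \E\, C(R)\le B\bigr\},\qquad v(\alpha,B)=V(\alpha,B)/\alpha .
\]
\end{definition}

The function $V$ is nondecreasing, and $V(0,B)=0$. It is jointly concave, because the seed can be used to mix two designs.

\begin{definition}[Subgroups and Spread]
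Fix a set of features $S$, values $a$, a feature $j\notin S$, and an interval $I\subseteq(0,1)$ of positive length. Given $x_S=a$, let $U\in(0,1)$ be the quantile rank of $x_j$, with ties broken by independent randomization so that $U$ is uniform. The \emph{subgroup} $Q$ is the law of $x$ given $x_S=a$ and $U\in I$.

The population has \emph{spread} at most $s>0$ if $\Var_Q(g)\le s^2$ for every subgroup. It has \emph{relative spread} at most $c>0$ if $g\ge0$ and $\Var_Q(g)\le c^2(\E_Qg)^2$ for every subgroup. Such conditions are required for all $S,j,I$ and almost every $a$.
\end{definition}

The whole population is a subgroup. Here are some populations with bounded spread.
\begin{itemize}
\item If $g$ takes values in an interval of length $2s$, the spread is at most $s$, however the features depend on each other.
\item If the features are independent and changing $x_j$ changes $g$ by at most $\Delta_j$, the spread is at most $\frac12(\sum_j\Delta_j^2)^{1/2}$, by the Efron--Stein inequality.
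\item If the features are independent and $g=\sum_jg_j(x_j)$, where each $g_j$ has range at most $\Delta$, the spread is at most $(\Var(g)+\Delta^2/4)^{1/2}$.
\item If $x$ is Gaussian and $g$ is linear, the spread is $\Var(g)^{1/2}$. If $x$ has a log-concave density and $g$ is nonnegative and concave on its support, the relative spread is at most $1$. Both facts follow from \eqref{eq:cx} in Appendix~\ref{app:regression}.
\end{itemize}

\paragraph{Technical Preliminaries.} Given a questionnaire, let $q$ be the nonincreasing quantile function of its score. For $t\in(0,1]$, let $f_t$ have the law of $q$ at a uniform point of $(0,t)$. This is the score of a random unit in the top $t$ fraction. Write $m(t)=\E f_t$ and $\sigma(t)^2=\Var(f_t)$, so that $m(1)=\mu$.

Treating the top $t$ fraction yields welfare $t\,m(t)$, and no rule that treats a $t$ fraction does better. Hence $V(\alpha,B)$ is the supremum of $\alpha'm(\alpha')$ over $0<\alpha'\le\alpha$ and over questionnaires of expected cost at most $B$. If $g\ge0$, we may take $\alpha'=\alpha$.

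\begin{lemma}[Thinning]\label{lem:thin}
Let $J,K\ge1$ and $0<\alpha'\le\alpha\le1/J$. Every questionnaire of expected cost at most $KB$ satisfies
\[
V(J\alpha,B)\ \ge\ J\alpha'\,m\bigl(\min\{JK\alpha',1\}\bigr).
\]
\end{lemma}
\begin{proof}
If $JK\alpha'\le1$, give the questionnaire to a random $1/K$ fraction of the population, and treat the top $JK\alpha'$ fraction of those questioned. Otherwise, ask nothing and treat a random $J\alpha'$ fraction.
\end{proof}

It remains to control how fast $m(t)$ can fall. The following result does so without reference to prices.

\begin{theorem}[Subgroup Comparison]\label{thm:compare}
Fix a questionnaire and $t\in(0,1]$, and let $u=m(t)$. Let $\psi$ be a convex function of at most quadratic growth, and let $\Gamma\ge\psi(u)$. If $\E_Q\psi(g)\le\Gamma$ for every subgroup $Q$ with $\E_Qg=u$, then
\[
\E\,\psi(f_t)\le\Gamma .
\]
In particular, spread at most $s$ implies $\sigma(t)\le s$, and relative spread at most $c$ implies $\sigma(t)\le c\,m(t)$.
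\end{theorem}
\begin{proof}[Proof Sketch]
The top scorers need not resemble a subgroup, since they may have answered different questions. We follow each unit until its running score would first exceed $u$. One answer can overshoot $u$ by any amount. However, the rising sun lemma pools such answers with neighboring ones into ranges whose mean is exactly $u$. Each range is a subgroup, and together they contain every unit that finishes above $u$. The full proof is in Appendix~\ref{app:compare}.
\end{proof}

\subsection{The Law of Returns}

For $c>0$, define
\[
\rho=\bigl(c+\sqrt{1+c^2}\bigr)^2,\qquad \xi=\frac12\Bigl(1-\frac1\rho\Bigr)=\frac{c}{c+\sqrt{1+c^2}} .
\]
We will use the identity $(\rho-1)^2=4\rho c^2$. For $n\ge1$, define the increasing functions
\[
A(n)=\begin{cases}2(1-1/n), & n\le2,\\[3pt] 1+\ln(n/2), & n\ge2,\end{cases}
\qquad
M(n)=\begin{cases}\dfrac{\rho n}{\rho+n-1}, & n\le1+\rho,\\[10pt] \dfrac{1+\rho}{2}\Bigl(\dfrac{n}{1+\rho}\Bigr)^{\xi}, & n\ge1+\rho.\end{cases}
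\]

\begin{theorem}[Law of Returns]\label{thm:law}
Fix any price list. Let $J,K\ge1$, $0<\alpha\le1/J$ and $B\ge0$.
\begin{enumerate}
\item[(a)] If the spread is at most $s$ and $\alpha\le1/2$, then $v(\alpha,KB)\le v(J\alpha,B)+s\,A(JK)$.
\item[(b)] If the relative spread is at most $c$ and $\alpha\le1/(1+\rho)$, then $v(\alpha,KB)\le M(JK)\,v(J\alpha,B)$.
\end{enumerate}
For every $J$, $K$, $s$ and $c$, the statements become false if $A(JK)$ or $M(JK)$ is replaced by a smaller number.
\end{theorem}
\begin{proof}
Take a questionnaire of expected cost at most $KB$ and any $0<\alpha'\le\alpha$. Let $t=\min\{JK\alpha',1\}$, so that $1\le t/\alpha'\le JK$. By Theorem~\ref{thm:compare}, the score satisfies the hypothesis of the one-dimensional Lemma~\ref{lem:onedim}. In case (a), that lemma and Lemma~\ref{lem:thin} give
\[
\alpha'm(\alpha')\ \le\ \alpha'm(t)+\alpha'sA(JK)\ \le\ V(J\alpha,B)/J+\alpha sA(JK).
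\]
In case (b), they give $\alpha'm(\alpha')\le M(JK)\,\alpha'm(t)\le M(JK)\,V(J\alpha,B)/J$. Take the supremum and divide by $\alpha$. Sharpness is proved in Appendix~\ref{app:sharp}.
\end{proof}

\paragraph{Discussion.} Setting $J=1$ bounds the return to measurement, and setting $K=1$ guarantees a return to access. Concavity alone would allow welfare to grow by a factor of $K$. Part (b) replaces this factor by one of order $K^\xi$, and shows that $J$-fold access multiplies welfare by at least order $J^{1-\xi}$. The exponent $\xi$ is below $1/2$ for every finite $c$.

Using both parameters gives an exchange rate. In case (b), $V(J\alpha,B)\ge V(\alpha,KB)$ whenever $M(JK)\le J$. For $J\ge(1+\rho)/2$, this condition reads
\[
K\ \le\ 2\Bigl(\frac{2J}{1+\rho}\Bigr)^{\sqrt{1+c^{-2}}} .
\]
For instance, if $c=1/2$ and $\alpha\le1/4$, quadrupling access is at least as good as an elevenfold measurement budget, at any prices.

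\paragraph{Why Spread Is the Right Parameter.} For goods, the worst-case return to measurement also controls the spread. Let $v_Q$ denote welfare per slot when the subgroup $Q$ is the eligible population.

\begin{proposition}[Necessity]\label{prop:necessary}
Assume $g\ge0$, and let $\Delta>0$. Suppose that $v_Q(\alpha,2B)-v_Q(\alpha,B)\le\Delta$ for every subgroup $Q$, every price list, every $\alpha\le1/2$ and every $B$. Then the spread is at most $9\Delta$.
\end{proposition}

The proof is in Appendix~\ref{app:necessary}.

\subsection{The Prediction-Access Ratio and the Optimal Budget}

Since $V$ is concave, it has a supergradient $(\lambda,\kappa)$ at every point with $0<\alpha<1$ and $B>0$. Almost everywhere, this is the gradient. Here $\lambda\ge0$ is the value of a marginal slot and $\kappa\ge0$ is the value of a marginal dollar of measurement. We set $\PAR=\lambda/\kappa$, which is taken to be infinite if $\kappa=0$.

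\begin{theorem}[Prediction-Access Ratio]\label{thm:par}
Fix any price list and $\alpha,B>0$. Let $(\lambda,\kappa)$ be any supergradient of $V$ at $(\alpha,B)$.
\begin{enumerate}
\item[(a)] If the spread is at most $s$ and $\alpha\le1/2$, then $\lambda\ge v(\alpha,B)-2s$ and $B\kappa\le2s\alpha$. Hence
\[
\PAR\ge\frac{\lambda}{2s}\cdot\frac B\alpha .
\]
\item[(b)] If the relative spread is at most $c$ and $\alpha\le1/(1+\rho)$, then $\lambda\ge v(\alpha,B)/\rho$ and
\[
\PAR\ge\frac1{\rho-1}\cdot\frac B\alpha .
\]
\end{enumerate}
The constants $2$ and $\rho-1$ cannot be reduced.
\end{theorem}
\begin{proof}
Write $V=V(\alpha,B)$. The supergradient inequality at the origin gives $B\kappa\le V-\alpha\lambda$. Theorem~\ref{thm:law} with $K=1$ gives, in the two cases,
\begin{equation}\label{eq:double}
V(2\alpha,B)\ge2V-2s\alpha\qquad\text{and}\qquad V\bigl((1+\rho)\alpha,B\bigr)\ge2V .
\end{equation}
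The left sides are at most $V+\alpha\lambda$ and $V+\rho\alpha\lambda$. Therefore $V-\alpha\lambda\le2s\alpha$ in case (a), and $V\le\rho\alpha\lambda$ in case (b). Combine these with the bound on $B\kappa$. Sharpness is proved in Appendix~\ref{app:sharp}.
\end{proof}

\paragraph{Recovering the $\gamma/\alpha$ Law.} Prices need not be monetary. The score is a function of the record, so we may charge $C(R)=(f-\mu)^2/\Var(w)$. Then $V(\alpha,\gamma^2)$ is the best welfare among all questionnaires whose score explains at most a $\gamma^2$ fraction of the variance. Wherever $V$ is differentiable, part (b) gives
\[
\partial_\alpha V\ \ge\ \frac{1}{2(\rho-1)}\cdot\frac\gamma\alpha\cdot\partial_\gamma V .
\]
So the scaling found in \cite{Per24} holds as a lower bound in every population of bounded relative spread, when each level of accuracy is put to its best use.

\begin{theorem}[Optimal Budget Share]\label{thm:share}
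Fix any price list, a treatment price $p>0$ and a total budget $T>0$. Assume $\mu>0$, and let $(\alpha,B)$ maximize $V$ subject to $p\alpha+B\le T$.
\begin{enumerate}
\item[(a)] If the spread is at most $s$ and $T\le p/2$, then
\[
\frac BT\le\min\Bigl\{\frac{2s}{v(\alpha,B)},\ \frac{2s}{\mu+2s}\Bigr\}.
\]
\item[(b)] If the relative spread is at most $c$ and $T\le p/(1+\rho)$, then $B/T\le1-1/\rho=2\xi$.
\end{enumerate}
The bounds $2s/(\mu+2s)$ and $1-1/\rho$ are the best possible for every $s$, $\mu$ and $c$.
\end{theorem}
\begin{proof}
Write $V=V(\alpha,B)$ and $z=p\alpha/T$, so that $B/T\le1-z$. Random assignment gives $V\ge\mu T/p>0$. Hence $\alpha>0$ and $v(\alpha,B)\ge\mu/z$.

The pair $(J\alpha,B)$ costs at most $T(1+(J-1)z)$, so it becomes affordable after being scaled down by the factor $1+(J-1)z$. By concavity and optimality,
\[
V(J\alpha,B)\le\bigl(1+(J-1)z\bigr)V .
\]
In case (b), take $J=1+\rho$. Then \eqref{eq:double} gives $\rho z\ge1$. In case (a), take $J=2$. Then \eqref{eq:double} gives $1-z\le2s/v(\alpha,B)\le2sz/\mu$, and so $z\ge\mu/(\mu+2s)$. Sharpness is proved in Appendix~\ref{app:sharp}.
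\end{proof}

\paragraph{Discussion.} The first bound in part (a) falls as welfare per slot rises. When cheap measurement finds recipients whose benefit is many times $s$, only a small share of an optimal budget goes to measurement. Part (b) shows that measurement never takes more than half of the budget when $c\le1/\sqrt8$, and this threshold is exact.

\section{Regression Models \& Several Interventions}

\subsection{The Returns to Prediction in Regression Models}

Theorem~\ref{thm:compare} applies to convex functions other than the square. It therefore gives stronger bounds when more is known about the subgroups. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

\begin{theorem}[Regression Models]\label{thm:regression}
Fix any price list. Let $J,K\ge1$, $0<\alpha\le1/J$ and $B\ge0$. Write $\theta=1/(JK)$ and $u=v(J\alpha,B)$.

For (a) and (b), assume that $x$ has density proportional to $\exp(-\frac12x^\top\Sigma^{-1}x-W(x))$, with $\Sigma$ positive definite and $W$ convex. Assume also that $|F(x)-F(x')|\le L\|\Sigma^{-1/2}(x-x')\|_2$ for some $L>0$.
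\begin{enumerate}
\item[(a)] If $g=F$, then $v(\alpha,KB)\le u+\dfrac L\theta\,\phi\bigl(\Phi^{-1}(1-\theta)\bigr)$.
\item[(b)] If $g=\Phi(F)$, then
\[
v(\alpha,KB)\le\frac1\theta\int_{\Phi^{-1}(1-\theta)}^\infty\Phi\Bigl(Lz+\sqrt{1+L^2}\;\Phi^{-1}(u)\Bigr)\phi(z)\,dz .
\]
\item[(c)] If instead $x$ has any log-concave density and $g$ is nonnegative and concave on its support, then $v(\alpha,KB)\le\bigl(1+\ln(JK)\bigr)\,u$.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.} In the models of \cite{Per24}, suppose that the features available for purchase explain a $\gamma^2$ fraction of the variance. Then $L=\gamma\|\beta\|_2$ in the linear model and $L=\gamma/\sqrt{1-\gamma^2}$ in the probit model. The bounds in (a) and (b) are exactly that paper's formulas for welfare per slot, evaluated at access level $\theta$ and with the population mean replaced by $u$.

So those formulas also bound the return to spending when features are correlated, the index is nonlinear and questions are adaptive. Part (c) has no parameters at all. In that class, a $K$-fold measurement budget multiplies welfare by at most $1+\ln K$. The proof is in Appendix~\ref{app:regression}.

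\subsection{The Returns to Prediction with Several Interventions}

Now suppose there are $k$ interventions, with square-integrable predictable benefits $g_1,\dots,g_k$. Each unit receives at most one, and intervention $j$ has capacity $\alpha_j>0$. Let $V(\balpha,B)$ be the optimal welfare, and write
\[
\alpha=\sum_j\alpha_j,\qquad \mathrm{Ent}(\balpha)=\sum_j\frac{\alpha_j}{\alpha}\ln\frac{\alpha}{\alpha_j}\ \le\ \ln k .
\]

\begin{theorem}[Several Interventions]\label{thm:multi}
Assume that each $g_j$ has spread at most $s$. For any price list, $B>0$ and $2\le K\le1/\alpha$,
\[
\frac{V(\balpha,KB)-V(\balpha,B)}{\alpha}\ \le\ s\bigl(1+\ln(K/2)+\mathrm{Ent}(\balpha)\bigr).
\]
There are instances with equal capacities in which the left side is at least $(1-o(1))\,s\ln(kK)$ as $K\to\infty$, uniformly in $k$. There are also instances with $K=2$ in which it is at least $s(\ln k-3)/2$.
\end{theorem}

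\paragraph{Discussion.} With several interventions, a measurement helps decide both whom to treat and how. The theorem limits this second use to a term logarithmic in the number of interventions. Unlike Theorem~\ref{thm:law}, the bound is shown to be tight only to leading order. The proof is in Appendix~\ref{app:multi}.

\appendix

\section{Supporting Arguments for General Populations}

Fix a questionnaire. Let $H_0$ be the empty history, let $H_1$ be the seed, and let $H_{i+1}$ be the seed together with the first $i$ answers. Once the questionnaire stops, the history stays fixed, so $H_{d+1}=H$.

Each question depends only on the seed and the earlier answers. Consequently, given a history with answers $x_S=a$, the law of $x$ is its conditional law given $x_S=a$.

Consider a history $H_i=h$ at which the questionnaire has not stopped. Let $U$ be the quantile rank of the next item revealed, where $U=\omega$ if $i=0$. A \emph{branch} is the joint law of all variables given $H_i=h$ and $U\in I$, for an interval $I$ of positive length. Branches have two properties.
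\begin{enumerate}
\item[(B1)] Under a branch, the law of $x$ is a subgroup. For $i=0$ it is the whole population.
\item[(B2)] Under a branch $Q$, we have $\E_Q[g\mid H]=f$. Indeed, given $H_i=h$, the event $U\in I$ depends only on an item recorded in $H$ and on an independent tie-breaker.
\end{enumerate}
As with subgroups, statements about all branches refer to almost every $h$ and all $I$.

\subsection{Subgroup Comparison: Proof of Theorem~\ref{thm:compare}}\label{app:compare}

If $t=1$, the whole population is a subgroup with mean $u$, and Jensen's inequality gives $\E\psi(f)\le\E\psi(g)\le\Gamma$. Let $t<1$ and $\tau=q(t)\le u$. If $\tau=u$, then $f_t=u$ almost surely and the claim is $\psi(u)\le\Gamma$. So assume $\tau<u$, and define
\[
\ell(y)=\psi(y)-\Gamma+b\,(y-u),
\]
with $b$ chosen so that $\ell(\tau)=0$. The function $\ell$ is convex and $\ell(u)\le0$. Therefore $\ell\le0$ on $[\tau,u]$ and $\ell\ge0$ on $(-\infty,\tau]$.

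We apply the stopping lemma (Lemma~\ref{lem:stop}) with $Z=f$ and $Y=\ell(f)\ind\{f>\tau\}$. We have $\E Z=\mu\le u$, and $Y\le0$ whenever $Z\le u$. Moreover, $Y\le\ell(f)$ always. Let $Q$ be a branch with $\E_Qf=u$. By (B2), $\E_Qg=u$. By Jensen's inequality and (B1),
\[
\E_QY\ \le\ \E_Q\ell(f)\ \le\ \E_Q\ell(g)\ =\ \E_Q\psi(g)-\Gamma\ \le\ 0 .
\]
The lemma gives $\E Y\le0$. Since $\ell(\tau)=0$, ties at $\tau$ contribute nothing, and
\[
\E Y=t\,\E\ell(f_t)=t\bigl(\E\psi(f_t)-\Gamma\bigr).
\]
This proves the main claim. For the last assertion, take $\psi(y)=(y-u)^2$ with $\Gamma=s^2$ or $\Gamma=c^2u^2$. \qed

\paragraph{Comparison Inside a Subgroup.} Let $Q$ be the subgroup defined by $x_S=a$ and a range for $x_j$. Regard $Q$ as the population. Consider the questionnaire that asks for $x_j$ first and then for all other features outside $S$. Its score is $g$, and under each of its branches the law of $x$ is a subgroup of the \emph{original} population.

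The proof above uses only these subgroups. Hence Theorem~\ref{thm:compare} also holds with $f$ replaced by $g$ under $Q$, and with its hypothesis imposed on the original subgroups. Combining this with Lemma~\ref{lem:onedim}(a), spread at most $s$ implies
\begin{equation}\label{eq:inside}
\E_Q[g\pi]\ \le\ r\Bigl(\E_Qg+s\bigl(1+\ln\tfrac1{2r}\bigr)\Bigr)
\end{equation}
for every random variable $\pi\in[0,1]$ with $\E_Q\pi=r\in(0,1/2]$.

\subsection{Sharpness of Theorems~\ref{thm:law}, \ref{thm:par} and \ref{thm:share}}\label{app:sharp}

We treat both cases together. In case (a), put $y^+=y+2s$ and $t_0=1/2$. In case (b), put $y^+=\rho y$ and $t_0=1/(1+\rho)$. Suppose that a random variable $X$ with mean $u$ satisfies
\begin{equation}\label{eq:quad}
\E[(X-y)(X-y^+)]\le0
\end{equation}
for some $y\ge0$. Then $\Var(X)\le(u-y)(y^+-u)$. Maximizing over $y$ shows that this is at most $s^2$ in case (a), and at most $u^2(\rho-1)^2/(4\rho)=c^2u^2$ in case (b).

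\paragraph{The Extremal Population.} Let $n=JK$ and $r_*=\max\{1,nt_0\}$. Define $h_0(r)=s\ln(r_*/r)$ in case (a) and $h_0(r)=r^{-\xi}$ in case (b). With $y_0=h_0(1)$, let
\[
h(r)=\begin{cases}y_0^+,&0<r\le t_0,\\ y_0,&t_0<r\le1,\\ h_0(\min\{r,r_*\}),&r>1.\end{cases}
\]
This function is nonnegative and nonincreasing. On $(0,1)$, the functions $h$ and $h_0$ have the same first two moments. In case (a), both have mean $y_0+s$ and variance $s^2$. In case (b), both have mean $2\rho/(1+\rho)=1/(1-\xi)$ and second moment $\rho=1/(1-2\xi)$.

We claim that for every $r>0$, with $y=h(r)$,
\begin{equation}\label{eq:zero}
\int_0^r(h-y)(h-y^+)=0 .
\end{equation}
For $r\le1$, the integrand vanishes. For $1\le r\le r_*$, we may replace $h$ by $h_0$. The law of $h_0$ on $(0,r)$ is a shift, in case (a), or a multiple, in case (b), of its law on $(0,1)$. Its first two moments are therefore those of a distribution on $\{y,y^+\}$, which gives \eqref{eq:zero}. For $r>r_*$, we only add points at which $h=y$.

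On $(0,r)$, the function $h$ is nonincreasing and at least $y$. So the integrand in \eqref{eq:zero} is first nonnegative and then nonpositive, and its integral over any interval $(r',r)$ is at most zero. Thus \eqref{eq:quad} holds on every interval.

Now let $x$ be a single feature, uniform on $(0,N)$ for large $N$, and let $w=h(x)$. The subgroups are intervals, so this population has spread at most $s$ in case (a) and relative spread at most $c$ in case (b).

\paragraph{The Law of Returns.} Charge $1$ for observing $x$, and take $\alpha=t_0/N$ and $B=1/K$. With budget $KB=1$, everyone can be measured, so $v(\alpha,KB)=y_0^+$.

Let $y=h(r_*)$ be the minimum of $h$, and let $\bar h$ be the average of $h$ over $(0,nt_0)$. Since $h=y$ beyond $nt_0$, we have $\E[w-y]=n\alpha(\bar h-y)$. With budget $B$, at most a $1/K$ fraction is measured, and this fraction is chosen independently of $x$. Separating measured from unmeasured recipients gives
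\[
V(J\alpha,B)\ \le\ J\alpha y+\tfrac1K\,\E[w-y]+J\alpha\,\E[w-y].
\]
Hence $v(J\alpha,B)\le\bar h+O(1/N)$.

If $nt_0\le1$, then $\bar h=y_0+(y_0^+-y_0)/n$. If $nt_0\ge1$, then $\bar h=y_0+s-s\ln(n/2)$ in case (a), and $\bar h=\frac{2\rho}{1+\rho}(nt_0)^{-\xi}$ in case (b). In both ranges, $y_0^+-\bar h=sA(n)$ in case (a) and $y_0^+/\bar h=M(n)$ in case (b). Letting $N\to\infty$ proves that Theorem~\ref{thm:law} is sharp.

\paragraph{The Ratio and the Budget Share.} Let the single feature be $x=w$, equal to $y^+$ with probability $\varepsilon$ and to $y>0$ otherwise. Every subgroup satisfies \eqref{eq:quad}. Charge $\varepsilon b$ for the feature, so that finding one unit of the high type costs $b$ on average. Measuring changes the expected benefit from $\mu$ to either $y^+$ or $y$. For $\alpha\le\varepsilon/2$, it follows that
\[
V(\alpha,B)=\alpha\mu+(y^+-\mu)\min\{B/b,\alpha\}.
\]
This value is attained by finding a mass $\min\{B/b,\alpha\}$ of high types, which requires measuring at most half of the population, and filling the other slots with unmeasured units.

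For $B<b\alpha$, we get $\lambda=\mu$ and $\kappa=(y^+-\mu)/b$. As $B\uparrow b\alpha$, the quantity $B\kappa/\alpha$ tends to $y^+-\mu$. As $\varepsilon\to0$, this difference tends to $2s$ in case (a), and $(y^+-\mu)/\mu$ tends to $\rho-1$ in case (b). So Theorem~\ref{thm:par} is sharp.

Finally, take $T\le p\varepsilon/2$ and $b<p(y^+-\mu)/\mu$. The unique optimum then has $B=b\alpha$ and spends a $b/(p+b)$ share on measurement. As $b$ approaches its upper limit, this share approaches $1-\mu/y^+$. Letting $\varepsilon\to0$ gives the bounds of Theorem~\ref{thm:share}. In case (a), we keep $\mu$ fixed by choosing $y=\mu-2s\varepsilon$. \qed

\subsection{Necessity: Proof of Proposition~\ref{prop:necessary}}\label{app:necessary}

Charge $1$ for every nonempty record. Fix a subgroup $Q$ with mean $u\ge0$. For $B\le1/2$,
\[
V_Q(1/2,B)=u/2+B\,\E_Q(g-u)_+ .
\]
Indeed, only measured units contribute to $\E_Q[(g-u)\pi]$, which gives the upper bound. It is attained by fully measuring a $B$ fraction, treating those with $g>u$, and filling the remaining slots with unmeasured units. Comparing $B=1/4$ with $B=1/2$ shows that, in every subgroup,
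\[
\E_Q(g-u)_+=\E_Q(u-g)_+\le\delta:=2\Delta .
\]

Fix $Q$, and let $q,m,\sigma$ refer to the law of $g$ under $Q$. Apply the comparison inside $Q$ with $\psi(y)=(y-m(t))_+$ and $\Gamma=\delta$. It gives $\frac1t\int_0^t(q-m(t))_+\le\delta$, and hence $m(t/2)-m(t)\le2\delta$. For $t\le1/2$, monotonicity of $q$ then yields
\[
q(t)\ \ge\ 2m(2t)-m(t)\ \ge\ m(t)-4\delta .
\]
Integrating identity \eqref{eq:ode} below gives $\sigma(1/2)^2=2\int_0^{1/2}(m-q)^2\le16\delta^2$. The same argument for $-g$ bounds the variance of the bottom half by $16\delta^2$. The mean of each half is within $2\delta$ of $\E_Qg$. By the law of total variance, $\Var_Q(g)\le20\delta^2=80\Delta^2$. \qed

\subsection{Supporting Technical Lemmas}

\begin{lemma}[Riesz's Rising Sun Lemma; see \cite{Kle85,KLS05}]\label{lem:sun}
Let $z$ be integrable on $(0,1)$, with $\int_0^1z\le u$. There are at most countably many disjoint intervals such that $z$ has average exactly $u$ on each of them, and $z\le u$ almost everywhere outside their union.
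\end{lemma}

\begin{lemma}[Stopping]\label{lem:stop}
Let $Y$ and $Z$ be integrable functions of the transcript, with $\E Z\le u$. Suppose that $Y\le0$ whenever $Z\le u$, and that $\E_QY\le0$ for every branch $Q$ with $\E_QZ=u$. Then $\E Y\le0$.
\end{lemma}
\begin{proof}
We show by backward induction on $i$ that, almost surely,
\[
\E[Z\mid H_i]\le u\quad\Longrightarrow\quad\E[Y\mid H_i]\le0 .
\]
The case $i=0$ is the lemma. At $i=d+1$, and at any history where the questionnaire has stopped, the implication is the first hypothesis.

Fix any other history $H_i=h$ with $\E[Z\mid H_i=h]\le u$. The rank $U$ of the next item is uniform and determines $H_{i+1}$. It carries no further information about $H$, because the tie-breaker is independent. Apply Lemma~\ref{lem:sun} to $z(r)=\E[Z\mid H_i=h,\,U=r]$.

Each resulting interval defines a branch on which $Z$ has mean $u$, so its contribution to $\E[Y\mid H_i=h]$ is at most zero. For almost every $r$ outside the intervals, $\E[Z\mid H_{i+1}]=z(r)\le u$, and the induction hypothesis gives $\E[Y\mid H_{i+1}]\le0$. Adding these contributions completes the step. The argument is carried out separately for each $h$, so no measurable choice of intervals is needed.
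\end{proof}

\begin{lemma}[One-Dimensional Bound]\label{lem:onedim}
Let $q\in L^2(0,1)$ be nonincreasing, with mean $m(t)$ and standard deviation $\sigma(t)$ on $(0,t)$. Let $0<\alpha\le t\le1$.
\begin{enumerate}
\item[(a)] If $\sigma\le s$ on $(0,1]$ and $\alpha\le1/2$, then $m(\alpha)\le m(t)+sA(t/\alpha)$.
\item[(b)] If $\sigma\le c\,m$ on $(0,1]$ and $\alpha\le1/(1+\rho)$, then $m(\alpha)\le M(t/\alpha)\,m(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D=m-q$. Differentiating $tm=\int_0^tq$ and $t\sigma^2=\int_0^tq^2-tm^2$ gives, almost everywhere,
\begin{equation}\label{eq:ode}
tm'=-D,\qquad(t\sigma^2)'=D^2 .
\end{equation}
Since $t\sigma^2$ is monotone and locally absolutely continuous, $\sigma$ is locally absolutely continuous on $(0,1]$. For $\eta>0$, define $P=m+\eta\sigma$. Where $\sigma>0$, minimizing over $D$ gives
\begin{equation}\label{eq:potential}
tP'=-D+\eta\,\frac{D^2-\sigma^2}{2\sigma}\ \ge\ -\frac{1+\eta^2}{2\eta}\,\sigma .
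\end{equation}
The set where $\sigma=0$ is an initial interval on which $q$ is constant. So the final inequality holds there too.

Cauchy--Schwarz, applied to $q$ and the indicator of $(0,\alpha)$ on $(0,t)$, gives $m(\alpha)-m(t)\le\sigma(t)\sqrt{t/\alpha-1}$. Taking $t_1=(1+\eta^2)\alpha\le1$, we obtain
\begin{equation}\label{eq:start}
m(\alpha)\le P(t_1).
\end{equation}

\emph{The range $t\ge t_1$.} In case (a), take $\eta=1$. Then $tP'\ge-s$, so
\[
m(\alpha)\ \le\ P(t)+s\ln\frac{t}{2\alpha}\ \le\ m(t)+s+s\ln\frac{t}{2\alpha}.
\]
In case (b), take $\eta=\sqrt\rho$, so that $1+c\eta=(1+\rho)/2$ and $c/\eta=\xi$. The assumption $\sigma\le cm$ implies both $P\le\frac{1+\rho}2m$ and $\sigma\le\frac{2c}{1+\rho}P$. By \eqref{eq:potential}, $tP'\ge-\xi P$, so $t^\xi P(t)$ is nondecreasing. With \eqref{eq:start},
\[
m(\alpha)\ \le\ (t/t_1)^\xi P(t)\ \le\ \frac{1+\rho}2\,(t/t_1)^\xi\,m(t).
\]

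\emph{The range $\alpha\le t\le t_1$.} The function $t\,m(t)$ is concave, so it lies above its chord between $\alpha$ and $t_1$. Write $n=t/\alpha$. In case (a), the bound at $t_1$ is $m(2\alpha)\ge m(\alpha)-s$, and the chord gives $n\,m(t)\ge n\,m(\alpha)-2s(n-1)$. In case (b), the bound at $t_1$ is $t_1m(t_1)\ge2\alpha\,m(\alpha)$, and the chord gives $n\,m(t)\ge\bigl(1+\frac{n-1}\rho\bigr)m(\alpha)$. These are the stated inequalities.
\end{proof}

\section{Supporting Arguments for Regression Models and Several Interventions}

\subsection{Regression Models: Proof of Theorem~\ref{thm:regression}}\label{app:regression}

Let $G$ be standard normal and let $E$ be standard exponential. For each possible mean $y$, define a reference variable $X_y$ with mean $y$. In the three cases, it is
\[
y+LG,\qquad \Phi\bigl(LG+\sqrt{1+L^2}\,\Phi^{-1}(y)\bigr),\qquad yE .
\]
Let $\Lambda(\theta;y)$ be the mean of the top $\theta$ fraction of $X_y$. The three bounds in the theorem are all equal to $\Lambda(\theta;u)$. The function $\Lambda$ is nondecreasing in $y$ and nonincreasing in $\theta$.

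\paragraph{Subgroups Are Less Dispersed than the Reference.} We claim that for every subgroup $Q$ with mean $y$ and every convex $\psi$,
\begin{equation}\label{eq:cx}
\E_Q\psi(g)\le\E\,\psi(X_y).
\end{equation}
We use the standard single-crossing criterion. If two variables have equal means, and the difference of their increasing quantile functions is first nonnegative and then nonpositive, then the first is smaller in the convex order.

In all three cases, a subgroup is obtained by restricting the density to a convex subset of an affine subspace. In cases (a) and (b), the law of $z=\Sigma^{-1/2}x$ under $Q$ therefore has a log-concave density with respect to a standard Gaussian measure on an affine subspace. Such a law $\nu$ satisfies the Gaussian isoperimetric inequality \cite{BL96,Caf00}: the $r$-neighborhood of a set $\Omega$ has measure at least $\Phi(\Phi^{-1}(\nu(\Omega))+r)$.

Applying this to the sublevel sets of $F$ shows that $F$ has the law of $\chi(G)$, where $\chi$ is nondecreasing and $L$-Lipschitz. For any constant $b$, the function $r\mapsto\chi(r)-Lr-b$ is nonincreasing. This gives the required single crossing in case (a), and also in case (b) because $\Phi$ is increasing.

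In case (c), the set $\{(x,r):g(x)>r\}$ is convex when $x$ ranges over the support. Marginals of log-concave functions are log-concave \cite{Pre73}, so $r\mapsto Q(g>r)$ is log-concave. Hence $g$ has the law of $\chi(E)$ for a nonnegative, nondecreasing, concave function $\chi$. Then $\chi(r)/r$ is nonincreasing, so $\chi(r)-yr$ has the required single crossing. This proves \eqref{eq:cx}.

\paragraph{From Subgroups to Welfare.} Fix a questionnaire and $t\in(0,1]$. By \eqref{eq:cx} and Theorem~\ref{thm:compare},
\[
\E(f_t-b)_+\le\E(X_{m(t)}-b)_+\qquad\text{for all } b\in\R.
\]
The mean of the top $\theta'$ fraction of a variable $X$ equals $\inf_b\{b+\E(X-b)_+/\theta'\}$. Therefore $m(\theta't)\le\Lambda(\theta';m(t))$ for every $\theta'\in(0,1]$.

Now suppose that the questionnaire costs at most $KB$, and let $0<\alpha'\le\alpha$ and $t=\min\{JK\alpha',1\}$. Since $\alpha'/t\ge\theta$, we get $m(\alpha')\le\Lambda(\theta;m(t))$.

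In cases (b) and (c), $g\ge0$ and we may take $\alpha'=\alpha$. Lemma~\ref{lem:thin} gives $m(t)\le u$, and the result follows. In case (a), $\Lambda(\theta;y)=y+\Lambda(\theta;0)$ with $\Lambda(\theta;0)\ge0$. Lemma~\ref{lem:thin} gives $\alpha'm(t)\le\alpha u$, so $\alpha'm(\alpha')\le\alpha\Lambda(\theta;u)$. \qed

\subsection{Several Interventions: Proof of Theorem~\ref{thm:multi}}\label{app:multi}

\paragraph{Upper Bound.} As before, $V$ is concave and nondecreasing. Let $(\lambda_1,\dots,\lambda_k,\kappa)\ge0$ be a supergradient at $(\balpha,B)$, and put
\[
V_0=V(\balpha,B)-\sum_j\lambda_j\alpha_j-\kappa B .
\]
The supergradient inequality at the origin gives $V_0\ge0$.

Take any design that is feasible for $(\balpha,KB)$. By moving its randomization into the seed, we may assume that its assignments $\pi_j$ take values in $\{0,1\}$. Let $f_j=\E[g_j\mid H]$ and $N=\max_j(f_j-\lambda_j)_+$.

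Consider a second design, which uses the same questionnaire and assigns a maximizing intervention whenever $N>0$. If it uses capacities $\balpha'$, its welfare is $\E N+\sum_j\lambda_j\alpha_j'$. This is at most $V(\balpha',KB)$, so the supergradient inequality yields
\begin{equation}\label{eq:dual}
\E N\le V_0+\kappa KB .
\end{equation}

Define $e_j=s\bigl(1+\ln\frac{K\alpha}{2\alpha_j}\bigr)\ge0$. We apply Lemma~\ref{lem:stop} to the first design, with
\[
Z=\sum_j\pi_j,\qquad u=\frac1K,\qquad Y=\sum_j(f_j-\lambda_j-e_j)\pi_j-\frac NK .
\]
We have $\E Z\le\alpha\le u$. If $Z\le u$, then $Z=0$ and $Y\le0$.

Let $Q$ be a branch with $\E_QZ=1/K$. Write $r_j=\E_Q\pi_j\le1/2$ and $u_j=\E_Qg_j=\E_Qf_j$. By (B1), (B2) and \eqref{eq:inside}, omitting terms with $r_j=0$,
\[
\E_QY\ \le\ \Bigl[\sum_jr_j(u_j-\lambda_j)-\frac{\E_QN}K\Bigr]+s\sum_jr_j\ln\frac{\alpha_j}{K\alpha\,r_j}.
\]
The bracket is at most zero, because $\sum_jr_j=1/K$ and $\E_QN\ge\max_j(u_j-\lambda_j)$. The last sum is at most $\sum_j\frac{\alpha_j}{K\alpha}-\sum_jr_j=0$, because $\ln y\le y-1$. So Lemma~\ref{lem:stop} gives $\E Y\le0$.

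By \eqref{eq:dual}, the welfare of the first design is therefore at most
\[
\sum_j(\lambda_j+e_j)\alpha_j+\frac{V_0}K+\kappa B\ \le\ V(\balpha,B)+\sum_je_j\alpha_j .
\]
The last sum equals $s\alpha\bigl(1+\ln(K/2)+\mathrm{Ent}(\balpha)\bigr)$.

\paragraph{Lower Bound.} Let $x_1,\dots,x_k$ be independent standard exponentials, with $g_j=sx_j$ and $\alpha_j=\alpha/k$. An exponential variable restricted to an interval has variance at most $1$, so each $g_j$ has spread at most $s$. Charge $1$ for every nonempty record, and let $B=\varepsilon\alpha$ with $1/K\le\varepsilon\le1$.

Unmeasured recipients have mean benefit $s$, and $\E\max_jx_j\le1+\ln k$. Thus
\[
V(\balpha,B)\le s\alpha\bigl(1+\varepsilon(1+\ln k)\bigr).
\]
With budget $KB\le1$, fully measure a $K\varepsilon\alpha$ fraction. Among these units, treat the top $\theta=1/(K\varepsilon)$ fraction by $\max_jx_j$, giving each its best intervention. By symmetry, this respects the capacities.

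Since $\Pr[\max_jx_j\le r]\le\exp(-ke^{-r})$, the maximum stochastically dominates $\ln(k/E)$ for a standard exponential $E$. The lowest $\theta$ fraction of $E$ has mean $1+\frac{1-\theta}\theta\ln(1-\theta)\le\theta$. By Jensen's inequality, the recipients have mean benefit at least $s\ln(k/\theta)$. Hence
\[
\frac{V(\balpha,KB)-V(\balpha,B)}{s\alpha}\ \ge\ \ln(kK\varepsilon)-1-\varepsilon(1+\ln k).
\]
For $K\ge e$, choosing $\varepsilon=1/\ln K$ gives $(1-o(1))\ln(kK)$, uniformly in $k$. For $K=2$, choosing $\varepsilon=1/2$ gives $(\ln k-3)/2$. \qed

\end{document}
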